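# Stable Parallel In-Place Merging with Optimal Work and Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong parallel in-place (PIP) algorithm is a binary fork-join program of polylogarithmic span that uses no heap and, when run sequentially, only $O(\log n)$ words of stack. Hutton and Melrod gave such an algorithm for merging two sorted arrays, with linear work and $O(\log^2 n)$ span with high probability. We reduce the span to $O(\log n)$ while keeping the work linear. Both bounds are optimal. Our algorithm is deterministic, stable and race-free, and it accesses elements only by comparisons and swaps. The main tool is a method for interleaving large blocks in five rounds of disjoint swaps, without finding the cycles of the block permutation. As an application, we give a deterministic strong PIP algorithm that sorts $n$ distinct keys with $O(n\log n)$ work and $O(\log n\log\log n)$ span.

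## 1 Introduction

Parallel algorithms often avoid write conflicts by writing into a second array, which can double their memory footprint. Gu, Obeya and Shun [7] introduced the strong PIP model to study fork-join algorithms that do without such an array. They call a strong PIP algorithm *optimal* if its work and span match those of the best algorithm with unrestricted space. For merging, this means $O(n)$ work and $O(\log n)$ span. Their own linear-work merge is not strong PIP: it uses $O(n^{1-\epsilon})$ auxiliary space and has $O(n^\epsilon\log n)$ span.

The closest earlier result is due to Hutton and Melrod [8, Theorem 4.1], who merge in the strong PIP model with $O(n)$ work and $O(\log^2 n)$ span with high probability. They present the algorithm for distinct keys, and they indicate how to admit duplicates and remove the randomness. To our knowledge, this is the best previous span for linear-work merging in the model.

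In-place algorithms have also been studied on the synchronous PRAM. Katajainen, Levcopoulos and Petersson [9] merge stably in $O(n/p+\log n)$ time with constant space on each of $p$ processors. Goodrich and Sridhar [6] recently treated partition, random permutation and other problems with constant space per processor. At high parallelism, these algorithms keep nearly linearly many private words alive at once, and they synchronize at no cost. The strong PIP model provides neither resource.

The goal of this paper is an optimal strong PIP merge. A parallel loop over the input already costs $\Theta(\log n)$ span, so we can afford only a constant number of global rounds. Both phases of the algorithm in [8], which move blocks into position and then remove the remaining inversions, take logarithmically many steps of logarithmic span. We keep this outline and replace both phases, using the following techniques.

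**Factoring a power.** Every permutation is a product of two involutions, so it can be applied in two rounds of swaps [16]. The usual way to find the involutions is to rank the cycles, which is too slow here. We show that if $\pi^M$ is written as a product of $M$ involutions, then $\pi$ can be applied to blocks, each cut into $M$ pieces, in five rounds of swaps. When $\pi$ interleaves two sequences, we find such a factorization in logarithmic span for $M=\Theta(\sqrt{\log n})$.

**Encoding across the median.** As in [8, 11, 12], we store bits in the relative order of pairs of elements. We choose pairs whose keys are guaranteed to differ and whose original order is known. Duplicate keys then neither reduce the supply of bits nor endanger stability.

**Our Contributions.** Our main result, Theorem 5.1, is a deterministic stable strong PIP merge with $O(n)$ work and $O(\log n)$ span, for arbitrary comparable keys and without atomic instructions. Section 3 provides the encoding and Section 4 the block permutations.

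In Section 6 we sort distinct keys in the same model with $O(n\log n)$ work and $O(\log n\log\log n)$ span. These are the bounds of the deterministic sort of Cole and Ramachandran [5], which is not in-place. For comparison, the in-place quicksorts of [11] and [6] have span $O(\log^2 n\log\log n)$ and $O(\log^2 n)$, respectively, in models that do not charge for binary forking. Randomized sorts with $O(\log n)$ span are known outside the strong PIP model [3, 6].

## 2 Preliminaries

### 2.1 Notation

Logarithms are base two. We write $[k]=\{0,\dots,k-1\}$, and $X[u:v]$ is the subarray on the positions $[u,v)$. To *apply* a permutation $\pi$ is to move the item at position $x$ to position $\pi(x)$. Products are composed from right to left. An *involution* is a permutation whose square is the identity; the identity itself is allowed. A *riffle* is a permutation of $[k]$ that is increasing on $[0,p)$ and on $[p,k)$ for some $p$.

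### 2.2 Work-Span Model

Threads run on a word RAM with words of logarithmic length. A thread may fork two children, and it resumes when both have finished. The *work* is the number of instructions executed, and the *span* is the length of the longest chain of dependent instructions. A parallel loop or sum over $t$ indices adds $O(t)$ work and $O(\log t)$ span.

All our algorithms are *race-free*: if two logically parallel instructions access the same location, both are reads. Elements are accessed only by unit-cost key comparisons and swaps.

Reversing $t$ equally spaced array entries takes one parallel loop, and rotating them takes three reversals. Both cost $O(t)$ work and $O(\log t)$ span.

### 2.3 The Strong PIP Model

An algorithm is *strong PIP* [7] if it has polylogarithmic span, allocates no heap memory, and uses $O(\log n)$ words of stack when executed by one processor. Except for one sequential routine in Section 5.5, each of our procedures keeps $O(1)$ words per stack frame. For such procedures, the stack usage is at most proportional to the span.

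### 2.4 Merge Instances

An *instance* consists of two adjacent sorted runs and a flag saying which run wins ties. Ties within a run are broken by position. This defines a strict total order $\prec$ on the elements, and to *solve* the instance is to arrange them in this order. Stable merging is the case in which the left run wins ties. Subinstances inherit $\prec$. The *rank* of an element is the number of elements preceding it in $\prec$.

For an instance of size $N$ and any $v$, a standard binary search finds in $O(\log N)$ time how many of the $v$ smallest elements lie in each run. One rotation then *splits* the instance at rank $v$. This produces two adjacent instances, the first of which holds the $v$ smallest elements.

## 3 Encoding

### 3.1 Scratch Bits

We design our algorithms with access to an auxiliary array of *scratch bits*, and we remove this array afterwards. Each bit is a separate location that can be read or written at unit cost.

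**Definition 3.1.** A procedure is *fast* on size $N$ if it is deterministic and race-free and uses $O(N)$ work, $O(\log N)$ span, $O(\log N)$ words of sequential stack, and $O(N)$ scratch bits.

A *table* is an array of $O(\log N)$-bit entries kept in scratch bits. A *lookup* reads or writes one entry. By divide and conquer over the bits, it takes $O(\log N)$ work and $O(\log\log N)$ span. A permutation table can be inverted by one parallel loop.

Every parallel loop that computes a table writes into a separate table from those it reads. When calls run in parallel on disjoint subarrays and each needs at most $c$ scratch bits per element, we reserve one area for them and give the call on $X[u:v]$ its bits $[cu,cv)$. These conventions prevent races on scratch bits.

### 3.2 Duplicate Elements

Two elements with different keys represent a $0$ when the smaller comes first and a $1$ otherwise. This device appears in Munro [12]. It was used for parallel in-place algorithms in [11] and in [8], where it is called *inversion encoding*. We show that a merge instance always contains enough suitable pairs.

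**Lemma 3.2.** *If there is a fast procedure for solving instances, then there is one that uses no scratch bits.*

*Proof.* Suppose the given procedure uses at most $cs$ scratch bits on size $s$, where $c$ is an integer. Let $X$ be an instance of size $N$, and let $z$ be the key of its element of rank $\lfloor N/2\rfloor$. Let $\ell$ and $g$ be the numbers of elements with keys below and above $z$. We find these by binary search, and both are at most $N/2$.

Split $X$ at ranks $\ell$ and $N-g$. All keys in the middle instance equal $z$, so at most one rotation solves it.

Consider the low instance $X[0:\ell]$. For $i<\ell$, pair position $i$ with position $i+\ell<N$. The first key is below $z$ and the second is at least $z$. We thus have $\ell$ disjoint pairs, each representing $0$.

Split the low instance into $t=2(c+1)$ instances of size at most $\lceil\ell/t\rceil$. If $\ell<t$, these are already solved. Otherwise each has size $s\le\ell/(c+1)$, and so it is disjoint from $\ell-s\ge cs$ of the pairs.

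Solve the $t$ instances one after another, using these disjoint pairs as scratch bits. Each bit is located in constant time and accessed with one comparison and at most one swap. Different bits occupy different cells, so no race is introduced. After each call, reset the borrowed pairs to $0$ in parallel. This returns every borrowed element to the cell it occupied before the call. All $\ell$ pairs again represent $0$, since the call itself only permuted keys below $z$.

The high instance is treated in the same way, pairing each position $i\ge N-g$ with $i-g$. In total we perform a constant number of fast steps. ∎

## 4 Permuting Blocks

### 4.1 Introduction

Let $\lambda=\lambda(N)$ be the least power of two such that $\lambda\ge4$ and $\lambda^2\ge\log N$. Then $\lambda^2=O(\log N)$. A lookup takes $2^{O(\lambda)}$ work and $O(\lambda)$ span, so a chain of $O(\lambda)$ dependent lookups has span $O(\log N)$.

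**Theorem 4.1.** *There is an integer constant $C\ge2$ with the following property. Suppose we are given $k$ consecutive blocks of length $b$, where $kb\le N$, and the table of a permutation $\pi$ of $[k]$.*

*(a) If $b\ge\log^2N$, then $\pi$ can be applied to the blocks with $O(N)$ work and scratch bits and $O(\log^2N)$ span and stack.*

*(b) If $\pi$ is a riffle and $b=2^{C\lambda}$, then there is a fast procedure that applies $\pi$ to the blocks.*

*(c) If $k\le N^{1/3}$ and $\lambda^3$ divides $b$, then there is such a fast procedure for arbitrary $\pi$.*

Merging uses parts (a) and (b), and sorting uses part (c). In each case the data is moved by involutions. To apply an involution $\tau$ to a family of equal-length subarrays, we exchange subarrays $x$ and $\tau(x)$, in parallel over all $x<\tau(x)$ and over their elements.

### 4.2 Two Involutions

The following factorization is classical; see [16] for its use in in-place permuting.

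**Lemma 4.2.** *Given the table of a permutation $g$ of $s$ points, $2\le s\le N$, we can tabulate involutions $\alpha,\beta$ with $g=\beta\alpha$. This takes $O(s\log s\log N)$ work, $O(\log s\,(\log s+\log\log N))$ span, and $O(s\log N)$ scratch bits.*

*Proof.* We use pointer jumping. After round $j$, each point $x$ holds $g^{2^j}(x)$, the minimum $\mu(x)$ of $\{g^i(x):0\le i<2^j\}$, and the least exponent $d(x)$ attaining this minimum. The next round combines the records of $x$ and $g^{2^j}(x)$. After $\lceil\log s\rceil$ rounds, $\mu(x)$ is the minimum of the cycle of $x$.

Define $\alpha(x)=g^{d(x)}(\mu(x))$ and $\beta=g\alpha$. A second pass of pointer jumping computes $\alpha$: a cursor starts at $\mu(x)$ and advances by $g^{2^j}$ whenever bit $j$ of $d(x)$ is set.

Write the points of a cycle as $g^i(\mu)$, with $i$ taken modulo the cycle length. Then $\alpha$ acts as $i\mapsto-i$ and $\beta$ acts as $i\mapsto1-i$. Both are involutions, and $\beta\alpha=g$. Each round is one parallel loop with $O(1)$ lookups per point, and the tables are reused between rounds. ∎

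### 4.3 Five Involutions

Given the tables of at most $\lambda^3$ permutations of $[k]$, we can tabulate all their prefix products with $k\lambda^{O(1)}$ work and scratch bits and $O(\log N)$ span. First tabulate the products of aligned groups of $\lambda$ factors, and from these the products of aligned groups of $\lambda^2$ factors. Every prefix is then a product of at most $3\lambda$ stored permutations. Each of the three stages is a parallel loop over chains of $O(\lambda)$ lookups.

The next lemma is the central step. It builds on a known device from group theory: a tuple whose product is the identity is a commutator with a cyclic shift (see Burago, Ivanov and Polterovich [4]).

**Lemma 4.3.** *Let $M\le\lambda^3$ divide $b$. Suppose we have tables of $\pi$ and of involutions $\rho_0,\dots,\rho_{M-1}$ of $[k]$ such that*
$$\pi^M=\rho_{M-1}\cdots\rho_0 .$$
*Then $\pi$ can be applied to the blocks with $O(kb)+k\lambda^{O(1)}$ work, $O(\log N)$ span, and $k\lambda^{O(1)}$ scratch bits.*

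*Proof.* For $0\le c\le M$, define
$$P_c=\pi^c\,(\rho_{c-1}\cdots\rho_0)^{-1}.$$
Both $P_0$ and $P_M$ are the identity, so we may read the subscript modulo $M$. Since $P_{c+1}=\pi P_c\rho_c$, we have
$$P_{c+1}\,\rho_c\,P_c^{-1}=\pi\qquad\text{for every }c\in\mathbb Z_M. \tag{$*$}$$

Cut every block into $M$ equal pieces, and index the pieces by $(x,c)\in[k]\times\mathbb Z_M$. We must apply $(x,c)\mapsto(\pi(x),c)$. Define
$$P(x,c)=(P_c(x),c),\qquad R(x,c)=(\rho_c(x),c),$$
$$U(x,c)=(x,-c),\qquad V(x,c)=(x,1-c).$$
The maps $R$, $U$ and $V$ are involutions. The product $VU$ adds one to $c$, and $UV$ subtracts one. By $(*)$, the product $PVURP^{-1}$ sends $(x,c)$ to $(\pi(x),c+1)$. The required permutation therefore equals
$$U\cdot V\cdot(PVP^{-1})\cdot(PUP^{-1})\cdot(PRP^{-1}).$$
Each of these five factors is an involution.

We tabulate every $P_c$ and $P_c^{-1}$ using prefix products. Each factor can then be evaluated on a piece with $O(1)$ lookups, and we apply the factors from right to left. The permutation $P$ is used only to compute addresses and is never applied to the data. ∎

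### 4.4 Powers of a Riffle

We now supply the hypothesis of Lemma 4.3 for riffles. The first step factors permutations that move points only a short distance. It is a version of the known factorization of banded permutations into block-diagonal ones (compare Strang [14]). Put $w=2^{5\lambda+2}$.

**Lemma 4.4.** *Let $g$ be a tabulated permutation of $[k]$, $k\le N$. Suppose that $g(x)\equiv x\pmod h$ and $|g(x)-x|\le wh$ for all $x$. Then $g$ can be factored into three tabulated involutions with $k2^{O(\lambda)}$ work and scratch bits and $O(\log N)$ span.*

*Proof.* Treat the nonempty residue classes modulo $h$ in parallel. Renumber the members of a class as $0,1,2,\dots$, so that $g$ moves each point by at most $w$. Cut the class into *windows* at the multiples of $2w$. For a window boundary $z$, let
$$F_z=\{x:x<z\le g(x)\}\subseteq[z-w,z),\qquad G_z=\{y:g(y)<z\le y\}\subseteq[z,z+w).$$
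Since $g$ is a bijection, $|F_z|=|G_z|$. All these sets are pairwise disjoint. Let $\gamma$ be the involution that exchanges the $i$th smallest members of $F_z$ and $G_z$, for all $i$ and $z$, and fixes every other point.

The permutation $g\gamma$ preserves every window. Indeed, it maps $F_z$ into $[z-w,z)$ and $G_z$ into $[z,z+w)$, and no other point crosses a boundary. Applying Lemma 4.2 within each window gives $g\gamma=\beta\alpha$, so $g=\beta\alpha\gamma$.

A point finds its partner under $\gamma$ by computing, with parallel sums, its own index in its set and the indices of the at most $w$ candidates. This takes $O(w^2)$ lookups and $O(\lambda)$ span. The calls to Lemma 4.2 are forked once and then run independently, so each of their rounds synchronizes only one window. A window has at most $2w=2^{O(\lambda)}$ points, so each call has span $O(\lambda^2)=O(\log N)$. ∎

The intermediate permutations in the next proof are the states of Shellsort [13] with increments that divide one another. The counting argument is the one behind odd-even merging [1].

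**Lemma 4.5.** *Let $\pi$ be a tabulated riffle of $[k]$, $k\le N$, and let $1\le t\le\lambda$. Then $\pi^t$ can be factored into exactly $\lambda$ tabulated involutions with $k2^{O(\lambda)}$ work and scratch bits and $O(\log N)$ span.*

*Proof.* Let $\pi$ be increasing on $[0,p)$ and $[p,k)$, and put $a(v)=|\{x<p:\pi(x)<v\}|$. We tabulate $a$ in one loop. We have $a(k)=p$. For $v<k$ and $x=\pi^{-1}(v)$, we have $a(v)=x$ if $x<p$, and $a(v)=v-(x-p)$ otherwise. The preimage of an interval is
$$\pi^{-1}([u,v))=[a(u),a(v))\ \cup\ [p+u-a(u),\,p+v-a(v)). \tag{$**$}$$
Put $\sigma=\pi^t$ and $q=2^\lambda$. By $(**)$, the preimage of an interval under $\sigma$ is a disjoint union of at most $q$ intervals.

For $h\ge1$, define
$$n_h(x)=|\{y\in[k]:y\equiv x\ (\mathrm{mod}\ h),\ \sigma(y)<\sigma(x)\}|,\qquad s_h(x)=(x\bmod h)+h\,n_h(x).$$
Thus $s_h$ is the permutation that sorts each residue class modulo $h$ by the value of $\sigma$. In particular, $s_1=\sigma$, and $s_h$ is the identity when $h\ge k$.

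The set $\sigma^{-1}([0,\sigma(x)))$ has $\sigma(x)$ members and consists of at most $q$ intervals. An interval of length $\ell$ meets a residue class in a number of points that is within one of $\ell/h$. Hence $|h\,n_h(x)-\sigma(x)|\le qh$, and so
$$|s_h(x)-\sigma(x)|\le2qh.$$

Set $h_j=2^{4\lambda j}$ for $0\le j\le\lambda/4$, and set $g_j=s_{h_j}s_{h_{j+1}}^{-1}$ for $j<\lambda/4$. Since $h_{\lambda/4}=2^{\lambda^2}\ge k$, the product telescopes to
$$\sigma=g_0g_1\cdots g_{\lambda/4-1}.$$
Each $g_j$ preserves residues modulo $h_j$ and moves a point by at most $2qh_j+2qh_{j+1}\le wh_j$. Lemma 4.4, applied to all $g_j$ in parallel, gives $3\lambda/4$ involutions. We pad the list with identities.

It remains to tabulate the $s_{h_j}$, which we do in parallel over all $j$ and $x$. Compute $\sigma(x)$ by $t$ lookups. Then expand $[0,\sigma(x))$ through $(**)$ to depth $t$, forking on the two intervals at each step. Each leaf counts the members of the class of $x$ in its interval by arithmetic, and the counts are added on return. The recursion has $O(2^\lambda)$ nodes and depth at most $\lambda$, with $O(1)$ lookups per node. It therefore takes $2^{O(\lambda)}$ work and $O(\log N)$ span. All numbers involved have $O(\log N)$ bits. ∎

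### 4.5 Proof of Theorem 4.1

For (a), factor $\pi$ by Lemma 4.2 and apply the two involutions. The work is $O(kb+k\log^2N)=O(N)$.

For (b), use Lemma 4.5 with $t=\lambda$, and then Lemma 4.3 with $M=\lambda$. Apart from $O(kb)$ work for the swaps, the work and scratch usage are $k2^{O(\lambda)}$. The constant in this exponent does not depend on $b$. Since $k\le N/2^{C\lambda}$, the cost is $O(N)$ for a sufficiently large $C$.

For (c), let $M=\lambda^3$ and tabulate $\sigma=\pi^M$ by prefix products. For $0\le j\le\lambda^2$, let $u_j$ be the permutation that sorts each aligned interval of length $2^j$ in $[k]$ by the value of $\sigma$; the last interval may be shorter. We tabulate all $u_j$ at once by comparing all pairs and taking parallel sums.

Now $u_0$ is the identity and $u_{\lambda^2}=\sigma$, so $\sigma$ is the product of the $\lambda^2$ permutations $u_{j+1}u_j^{-1}$. Each of these restricts to a riffle on every aligned interval of length $2^{j+1}$, because it merges the two sorted halves of that interval. Apply Lemma 4.5 with $t=1$ to all these riffles in parallel. Involutions on disjoint intervals combine into a single involution, so we obtain $\sigma$ as a product of $\lambda^3=M$ involutions. Lemma 4.3 then applies $\pi$. The span is $O(\log N)$, and the work and scratch usage are at most $O(kb)+k^22^{O(\lambda)}=O(N)$. ∎

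## 5 Merging

### 5.1 Introduction

We can now state the main theorem.

**Theorem 5.1.** *Two adjacent sorted arrays of sizes $n\ge m$ can be merged stably by a deterministic, race-free algorithm with $O(n)$ work, $O(\log n)$ span, $O(\log n)$ words of sequential stack, and no heap memory. Keys may repeat, and elements are accessed only by comparisons and swaps.*

By Lemma 3.2, it suffices to give a fast procedure for an instance with runs $A$ and $B$ and total size $N$. Fix an integer $b\ge\log^2N$. We reduce the instance to instances of size at most $b$ in two phases.

1. **The block phase** orders blocks of length $b$ by their first elements. This leaves independent instances, each having one run shorter than $b$.
2. **The column phase** breaks each of these into instances of size at most $b$.

Here consecutive instances are *independent* if every element of an earlier one precedes every element of a later one in $\prec$. Ordering blocks by a representative goes back to Kronrod [10], and it is also the first step in [7, 8].

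### 5.2 Block Phase

Assume for now that $b$ divides $|A|$ and $|B|$, and that there are $k\le N/b$ blocks. The *head* of a block is its first element. Each block locates its head among the heads of the other run by binary search. This tabulates the riffle $\pi$ that orders the blocks by their heads under $\prec$.

Apply $\pi$. Call the resulting blocks $Y_0,\dots,Y_{k-1}$, with heads $y_0\prec\dots\prec y_{k-1}$. An index $j\ge1$ is a *switch* if $Y_{j-1}$ and $Y_j$ come from different runs.

**Lemma 5.2.** *If $j$ is a switch, then the elements preceding $y_j$ occupy exactly a prefix $[0,e_j)$ of the array, where $(j-1)b<e_j\le jb$.*

*Proof.* No element of $Y_j,Y_{j+1},\dots$ precedes $y_j$. Every earlier block from the run of $Y_j$ lies entirely before $y_j$. Every block before $Y_{j-1}$ from the other run lies entirely before $y_{j-1}$, and hence before $y_j$. Finally, $Y_{j-1}$ is sorted and begins with $y_{j-1}\prec y_j$, so its elements preceding $y_j$ form a nonempty prefix of it. ∎

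For a switch $j$, let $j'$ be the next switch. If there is none, put $j'=k$ and $e_k=kb$. The segment $[e_j,e_{j'})$ consists of fewer than $b$ consecutive elements of one run, in positions $[e_j,jb)$, followed by consecutive elements of the other run. By Lemma 5.2, these segments are independent instances. The part of the array before the first segment comes from a single run and is already in its final position. If there is no switch, the whole array is solved.

We find $e_j$ by binary search in $Y_{j-1}$. The index $j'$ is the new position of the block that follows $Y_{j-1}$ in its original run, or $k$ if no block follows it. It is therefore obtained by $O(1)$ lookups in $\pi$ and $\pi^{-1}$. These tables also tell which run of the segment wins ties.

All segment descriptions are tabulated before any segment is modified. Apart from applying $\pi$, the phase takes $O(k\log N)=O(N)$ work and is fast.

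### 5.3 Column Phase

A segment may still be long. We break it up using the column and row structure of Batcher's bitonic merge [1], in a multiway form (see also [2]).

**Lemma 5.3.** *Consider an instance of size $t\le N$ in which one run has length at most $b$. It can be rearranged into independent instances of size at most $b$, with known run boundaries, using $O(t)$ work and scratch bits and $O(\log N)$ span.*

*Proof.* We may assume that $t>b$. Let $S$ be the short run and $L$ the other run. For $0\le j\le\lceil t/b\rceil$, put $v_j=\min(jb,t)$, and let $x_j$ be the number of elements of $S$ that are not among the $v_j$ smallest elements of the instance. Tabulate the $x_j$ by binary searches, using $O((t/b)\log N)=O(t)$ work and scratch bits.

Rearrange the array as the reversal of $S$ followed by $L$. The $v_j$ smallest elements now occupy the interval
$$J_j=[x_j,\ x_j+v_j).$$

View the array as rows of length $b$, so that a column is a residue class modulo $b$. Since $|S|\le b$, each column is increasing except possibly for its first entry. We sort each column by one binary search and one rotation. Over all columns in parallel, this takes $O(t)$ work and $O(\log N)$ span.

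If $v_j=jb$, then $J_j$ meets every column in exactly $j$ positions. After the columns are sorted, the $jb$ smallest elements therefore fill the first $j$ rows. It follows that row $j$ holds exactly the elements with ranks in $[v_j,v_{j+1})$. These came from
$$J_{j+1}\setminus J_j=[x_{j+1},x_j)\ \cup\ [x_j+jb,\ x_{j+1}+v_{j+1}),$$
and each is still in its original column.

The first interval held a decreasing piece of $S$, and the second held an increasing piece of $L$. Modulo $b$, the second interval starts where the first ends. So if we rotate row $j$ left by $x_{j+1}\bmod b$ and reverse its first $x_j-x_{j+1}$ entries, the row becomes an instance with a known boundary. Only the last row can be incomplete, and there $x_{j+1}=0$, so it needs no rotation. We process all rows in parallel. ∎

### 5.4 Removing the Divisibility Assumption

For general lengths, write $A=A_0A_1$ and $B=B_1B_0$, where $|A_0|,|B_0|<b$ and $b$ divides $|A_1|$ and $|B_1|$. Solve $A_1B_1$ by running the block phase, running the column phase on all segments in parallel, and solving the resulting small instances.

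Next merge $A_0$ with the result, and then merge that result with $B_0$. In both merges the left run wins ties, and Lemma 5.3 applies. This gives the stable merge of $A$ and $B$. If the right run is to win ties, we exchange the two runs by a rotation at the start. We have proved the following.

**Lemma 5.4.** *Let $b\ge\log^2N$. An instance of size $N$ can be solved by applying one riffle to at most $N/b$ blocks of length $b$, and making at most three rounds of parallel calls on disjoint instances of size at most $b$. All the remaining computation is fast.*

### 5.5 Choosing the Block Sizes

*Proof of Theorem 5.1.* We build three procedures, each calling the one before it.

The first is sequential. On size $s$, it computes the destination of every element by an ordinary merge, stores the destinations on the stack, and follows the cycles of this permutation using swaps. Its work, span and stack usage are $O(s)$.

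The second procedure, on size $s\ge2$, uses Lemma 5.4 with $b=\lceil\log^2s\rceil$. It applies the riffle by Theorem 4.1(a) and passes the small instances to the first procedure. It uses $O(s)$ work and scratch bits and $O(\log^2s)$ span and stack.

The third procedure, on size $N$, uses Lemma 5.4 with $b=2^{C\lambda}\ge\lambda^4\ge\log^2N$. It applies the riffle by Theorem 4.1(b) and passes the small instances to the second procedure. If $N\le b$, it calls the second procedure directly. Each such call has span and stack usage
$$O(\log^2b)=O(\lambda^2)=O(\log N).$$
The calls in one round act on disjoint subarrays, so together they use $O(N)$ work and scratch bits. The third procedure is therefore fast. Lemma 3.2 removes its scratch bits, and $N=n+m\le2n$. ∎

### 5.6 Final Remarks

(i) The work and span in Theorem 5.1 are optimal. If $B$ is nonempty and all its keys are smaller than those of $A$, then every element must move, so the work is $\Omega(n)$. A binary fork-join computation of span $D$ executes at most $2^D$ instructions, so the span is $\Omega(\log n)$. Both bounds hold even with unlimited space.

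(ii) The first procedure can be replaced by Trabb Pardo's sequential stable merge [15], which takes linear time and $O(1)$ extra words. Every stack frame then has constant size.

## 6 An Application to Sorting

Mergesort with Theorem 5.1 is a deterministic stable strong PIP sort for arbitrary keys, with $O(n\log n)$ work and $O(\log^2n)$ span. For distinct keys we can lower the span further.

**Theorem 6.1.** *An array of $n$ distinct keys can be sorted by a deterministic, race-free strong PIP algorithm with $O(n\log n)$ work and $O(\log n\log\log n)$ span, using only comparisons and swaps on the elements.*

The recursion follows Cole and Ramachandran [5]: a merge of $r$ runs is partitioned by sampling and then carried out as two rounds of merges of $\sqrt r$ runs. To do this in place, we distribute only whole blocks. Blocks that do not fit into one bucket are sorted separately and merged back by Theorem 5.1.

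### 6.1 The Algorithm

We first allow scratch bits. A *descent* of $X$ is an index $i$ with $X[i]>X[i+1]$. In this section, the *runs* of $X$ are its maximal increasing subarrays.

The procedure $\mathrm{Sort}(X,r)$ requires that $r$ has the form $2^{2^i}$, that $X$ has at most $r$ runs, and that $N=|X|\le r^{32}$. Calls on empty arrays are skipped. If $r$ is at most a sufficiently large constant $r_0\ge256$, then $N=O(1)$ and we use insertion sort. Otherwise there are two cases.

**Case 1: $N>r^{16}$.** Let $b$ be the power of two with $r^4\le N/b<2r^4$. Cut $X$ into $k=\lfloor N/b\rfloor$ blocks, followed by a remainder shorter than $b$. Rank the block heads by comparing all pairs. The heads of ranks $0,r^3,2r^3,\dots$ are the *splitters*, and there are at most $2r$ of them.

Call a block *bad* if it is not increasing, or if some splitter is greater than its first element and at most its last element. Assign every other block to bucket $\lfloor i/r^3\rfloor$, where $i$ is the rank of its head. Each bucket has at most $r^3$ blocks, and its keys are smaller than those of all later buckets.

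Fewer than $r$ blocks fail to be increasing. Each increasing block lies inside one run, and a splitter makes at most one such block per run bad. So there are fewer than $r+2r^2\le r^3$ bad blocks.

Permute the blocks so that the buckets come first, in order, followed by the bad blocks. Preserve the original order within each group. The table of this permutation is computed by comparing all pairs of blocks. We have $k\le N^{1/3}$ and $b>N^{3/4}/2\ge\lambda^3$ for large $r_0$. As $b$ and $\lambda$ are powers of two, Theorem 4.1(c) applies.

Regard each bucket as one part, and the bad blocks together with the remainder as a final part. Each part has size at most $r^3b\le N/r$. It is also a subsequence of the original $X$, so it has at most $r$ runs. Call $\mathrm{Sort}(\cdot,r)$ on all parts in parallel. The buckets then form one sorted array, which we merge with the final part by Theorem 5.1. Everything other than the recursive calls is fast.

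**Case 2: $N\le r^{16}$.** Cut $X$ at every $\sqrt r$-th descent. This gives at most $\sqrt r$ parts, each with at most $\sqrt r$ runs. Call $\mathrm{Sort}(\cdot,\sqrt r)$ on the parts in parallel, and then call $\mathrm{Sort}(X,\sqrt r)$. The size requirement holds because $N\le(\sqrt r)^{32}$.

We must locate the cuts. If $N\le\sqrt r$, there are none. Otherwise put $f=r^{1/8}$, and tabulate the number of descents in every aligned interval of length $f^i$, for $1\le i\le128$. We use a separate parallel sum for each interval. There are $O(N/f)$ entries of $O(\log r)$ bits, so this takes $O(N)$ work and scratch bits.

These intervals form an $f$-ary tree of constant height over the positions. To find the descent with a given number, walk down the tree. At each node, choose the child by computing all $f$ prefix sums of the children's counts, each as a separate parallel sum. One walk takes $O(f^2\log r)=O(\sqrt r)$ work and $O(\log r)$ span. There are at most $N/\sqrt r$ cuts, so finding them all in parallel takes $O(N)$ work and $O(\log r)$ span.

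### 6.2 Analysis

*Proof of Theorem 6.1.* Correctness follows by induction from the two cases. Outside its recursive calls, a call uses $O(N)$ work and $O(\log r)$ span and stack. Case 1 divides the size by at least $r$, so it is nested at most 16 times before Case 2 occurs. The work per element $W$, the span $D$ and the stack usage $S$ therefore satisfy
$$W(r)\le2W(\sqrt r)+O(1),\qquad D(r)\le2D(\sqrt r)+O(\log r),\qquad S(r)\le S(\sqrt r)+O(\log r).$$
Hence $W(r)=O(\log r)$, $D(r)=O(\log r\log\log r)$ and $S(r)=O(\log r)$. We start with the least admissible $r\ge n$, which is at most $n^2$.

Next we bound the scratch usage. Tables that are not needed during recursive calls take $O(N)$ bits and share one area, allocated by subarray as in Section 3.1. The only table kept during recursive calls is the list of part boundaries. It exists only if $N>\sqrt r$, and in both cases it takes $O(N\log r/\sqrt r)=O(Nr^{-1/4})$ bits.

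Classify calls by $r$ and by the number of enclosing calls with the same $r$, which is at most 16. Calls in one class that can be active together act on disjoint subarrays. Their lists thus fit in one area of $O(nr^{-1/4})$ bits, divided in proportion to the subarrays. The sum of $r^{-1/4}$ over $r=2^{2^i}$ converges. So there is a constant $c$ such that sorting $s$ elements uses at most $cs$ scratch bits.

Finally we remove the scratch bits. We may assume that $n$ exceeds a suitable constant. Cut the input into $O(1)$ consecutive parts of size at most $n/(2c+2)$, all of even length except possibly the last. Outside a part of size $s$ there are at least $(n-s-1)/2\ge cs$ pairs $(X[2i],X[2i+1])$. The keys are distinct, so each pair encodes a bit.

Sort the parts one after another, using the outside pairs as scratch bits. After each sort, put every borrowed pair in increasing order. This restores the parts that were already sorted. A constant number of merges by Theorem 5.1 completes the sort. ∎

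## 7 Conclusion

Stable merging in the strong PIP model has the same asymptotic work and span as merging with unrestricted space, and it needs neither randomness nor atomic instructions. The result is asymptotic: the block length $2^{C\lambda}$ is too large for practical inputs, and we have not implemented the algorithm. It would be interesting to reach logarithmic span with blocks of polylogarithmic length, and to extend Theorem 6.1 to stable sorting with repeated keys. We have not addressed the random permutation algorithm of [8].
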